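# How much separation is needed to count Gaussian mixture components when the covariance is unknown?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of components of a Gaussian mixture usually has to be estimated without knowing the noise covariance. We determine what this costs when the dimension $p$ is comparable to the sample size $n$. Suppose there are at most $K$ components, each with at least $\beta n/K$ observations, sharing an arbitrary unknown covariance. Under mild conditions on these parameters, the Mahalanobis separation that is necessary and sufficient for counting the components is, up to constant factors,
$$\Delta^2\asymp K^{2p/(n-p)}+\sqrt{(K/\beta)\log K}.$$
The second term is the threshold for known covariance. For fixed $\beta$, an unknown covariance therefore costs only a constant factor when $n\ge5p$, a power of $K$ when $n/p$ is fixed below $5$, and an exponentially large factor as $p$ approaches $n$. The centres may have any geometry. The upper bound is attained by an affine invariant estimator that also recovers the clusters, and the lower bound applies to all estimators.

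## 1 Introduction

Deciding how many groups a data set contains is one of the first steps of a cluster analysis. Take a study that records several hundred correlated measurements on a thousand patients. Distances between patients are meaningful only relative to the within-group covariance. That covariance cannot be estimated before the groups are found, and with so many variables even pure noise has projections that look clustered.

For Gaussian mixtures with identity covariance, Qing [1] counts the components by thresholding the singular values of the centred data matrix. When $p\asymp n$, this succeeds at separation $\Delta\gtrsim\kappa\sqrt{K/\beta}$, where $\kappa$ is the condition number of the matrix of centres. That paper ends by asking for an estimator under a common unknown covariance, and for the minimax lower bound on $\Delta$ in that setting.

Other work addresses neighbouring questions. With identity covariance, Gassiat and Naulet [2] find the optimal error rates for counting when $\sqrt K\Delta\le1$. Even, Giraud and Verzelen [3] show that balanced clusters can be recovered once $\Delta^2\gtrsim\log K+\sqrt{pK\log K/n}$. Liu and Zhang [4] select the order from the empirical characteristic function. With unknown covariance, Bui [5] obtains minimax rates for the mixing measure at fixed $K$, and [6, 7] analyse clustering with $K$ known and $p$ small compared with $n$. None of these gives the threshold for unknown covariance when $K$ grows and $p\asymp n$.

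We determine this threshold. Our contributions are as follows.

- **An affine invariant estimator.** It selects the simplest partition that survives two comparisons with its competitors. It needs no estimate of the covariance and no rank or conditioning assumption on the centres.
- **A matching lower bound.** Where the term $K^{2p/(n-p)}$ dominates, a slightly smaller separation makes it impossible even to tell one component from $K$.
- **A phase transition.** If $p/n\to\gamma\in(0,1)$, $K\to\infty$ and $\beta$ is fixed, the critical separation is $K^{\max\{1/4,\ \gamma/(1-\gamma)\}+o(1)}$. The two regimes meet at five observations per variable.

Several ideas come from earlier work. Invariant clustering criteria go back to Friedman and Rubin [8]. Selection by description length and by pairwise tests follows [9, 10]. Our lower bound builds on the "parallel pancakes" of [11, 12]. Spurious projections of Gaussian data are studied in [13, 14]. In particular, the information-dimension bound of Montanari and Zhou [14] for such projections anticipates the exponent $\gamma/(1-\gamma)$.

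Section 2 states the model, Section 3 the estimator and Section 4 the results. Section 5 concludes. Proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\log_+x=\max(\log x,0)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The row space of $\mathbf X$ is $\operatorname{row}\mathbf X$, and $\mathbf P_{\mathcal L}$ is the orthogonal projection onto $\mathcal L$. Constants $c,C>0$ may change from line to line. They depend only on the number $a$ in Assumption 1, unless stated otherwise.

## 2 Gaussian mixture model with unknown covariance

We observe the $p\times n$ matrix $\mathbf X$ with independent columns
$$\mathbf x_i=\boldsymbol\mu_{z_i^*}+\boldsymbol\Sigma^{1/2}\boldsymbol\varepsilon_i,\qquad \boldsymbol\varepsilon_i\sim\mathcal N(\mathbf 0,\mathbf I_p).$$
The labelling $z^*\in[K]^n$, the centres and the positive definite matrix $\boldsymbol\Sigma$ are all unknown. Let $k(z)$ be the number of labels that $z$ uses. The target is $k^*=k(z^*)$.

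Let $m=\beta n/K$ be an integer. The class $\Theta(\Delta)$ consists of all such mixtures in which every label in use appears at least $m$ times and
$$\|\boldsymbol\Sigma^{-1/2}(\boldsymbol\mu_j-\boldsymbol\mu_l)\|\ge\Delta$$
for any two distinct labels in use.

**Assumption 1.** For a fixed $a\in(0,1/6]$,
$$2\le K\le m,\qquad K^{-1/a}\le\beta\le\tfrac12,\qquad an\le p\le n-\sqrt{nK\log K}.$$

Thus $K$ may be fixed or as large as $\sqrt{\beta n}$, and $p/n$ may tend to one. Put
$$d=n-p,\qquad \nu=d-2K .$$
Assumption 1 implies $K^2\le n$, $K=o(d)$, $m\to\infty$ and $\log(n/m)\le C\log K$. Throughout, $n$ is large enough in terms of $a$.

## 3 Affine invariant selection algorithm

For a labelling $y\in[K]^n$, let $\mathcal S_y\subset\mathbb R^n$ be the span of its cluster indicators, and let $\mathbf P_y$ project onto it. To compare $y$ with a competitor $z$, we estimate the covariance from what neither of them explains:
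$$\mathcal L=\mathcal S_y+\mathcal S_z,\qquad \mathbf W=\mathbf X(\mathbf I-\mathbf P_{\mathcal L})\mathbf X^\top .$$
This matrix is almost surely invertible, and it contains no signal if either labelling is true. Let $\lambda_1(z|y)\ge\lambda_2(z|y)\ge\cdots$ be the eigenvalues of $\mathbf W^{-1}\mathbf X(\mathbf P_{\mathcal L}-\mathbf P_y)\mathbf X^\top$. They measure what $z$ explains beyond $y$, and they are unchanged by invertible affine maps of the observations.

A wrong labelling can miss much of the signal in a few directions, or a little of it in many directions. We use one statistic for each case:
$$R(z|y)=\sum_j\log_+\frac{d\,(1+\lambda_j(z|y))}{C_1n},$$
$$T(z|y)=\sum_j\min\{\lambda_j(z|y),C_2\}-\frac{p\,(\dim\mathcal L-k(y))}{d-\dim\mathcal L-1}.$$

The thresholds depend on how hard it is to describe $z$ given $y$. Let $H(y)$ and $H(z|y)$ be the entropy of $y_i$ and the conditional entropy of $z_i$ given $y_i$, for $i$ uniform on $[n]$. Let
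$$\delta(z|y)=\min_{g:[K]\to[K]}\#\{i:z_i\ne g(y_i)\},\qquad \delta_0=\min\{\delta(z|y),\delta(y|z)\}.$$
Define
$$\ell(z|y)=\min\bigl\{n\log K,\ \ nH(z|y)+2n,\ \ nH(z|y)+C_0(\delta_0+m)\log K\bigr\},$$
$$x(y,z)=\ell(z|y)+\ell(y|z)+m,\qquad b(y,z)=\|\mathbf P_y-\mathbf P_z\|_F\sqrt{\frac{x(y,z)}n}+\frac{x(y,z)}n .$$
The constants $C_0,\dots,C_3$ depend only on $a$ and are fixed in the proofs.

**Algorithm 1.** *Input:* $\mathbf X$ and the bounds $K$ and $m$.

1. Let $\mathcal F$ be the set of $y\in[K]^n$ such that $R(z|y)\le2\ell(z|y)/\nu$ for all $z\in[K]^n$.
2. If $d<an/3$, put $\mathcal G=\mathcal F$. Otherwise let $\mathcal G$ be the set of $y\in\mathcal F$ such that $T(z|y)-T(y|z)\le C_3\,b(y,z)$ for all $z\in\mathcal F$.
3. Let $\hat z$ minimise $nH(y)+k(y)\,m\log K$ over $y\in\mathcal G$. Choose $\hat z$ arbitrarily if $\mathcal G$ is empty.
4. Return $\hat k=k(\hat z)$.

The algorithm does not use $\Delta$. It searches over all labellings and takes exponential time. Its purpose is to establish the statistical limit.

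## 4 Theoretical analysis

By invariance, we may analyse Algorithm 1 with $\boldsymbol\Sigma=\mathbf I_p$. Write $\mathbf X=\mathbf A+\mathbf E$, where $\mathbf A$ has columns $\boldsymbol\mu_{z_i^*}$. The signal that a labelling $y$ misses is
$$\boldsymbol\Omega=\mathbf A(\mathbf I-\mathbf P_y)\mathbf A^\top .$$
Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\boldsymbol\Omega/n$. Put $s_0=324C_1$ and $s_*=e^2s_0$. Call an eigenvalue *strong* if it exceeds $s_*$ and *weak* otherwise, and let $w(y)$ be the sum of the weak eigenvalues.

Step 1 limits the strong eigenvalues.

**Lemma 1.** *With probability at least $1-Ce^{-cd}$, we have $\|\mathbf E\|\le3\sqrt n$ and $z^*\in\mathcal F$, and every $y\in\mathcal F$ satisfies*
$$\sum_{j\ge1}\log_+(s_j/s_0)\le 2\ell(z^*|y)/\nu. \tag{1}$$

The next lemma is deterministic, and it is where the exponent $p/d$ enters. It shows that a labelling which satisfies (1) but mixes the true clusters must miss a substantial signal in weak directions.

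**Lemma 2.** *For each $\epsilon\in(0,1)$ there are $\eta,C_*>0$, depending only on $a$ and $\epsilon$, with the following property. If $\Delta\ge C_*\max\{K^{1/4},K^{p/d}\}$, and $y$ satisfies (1) and $\delta(z^*|y)\ge\epsilon m$, then*
$$w(y)\ge\eta\,\Delta^2\,\delta(z^*|y)/n .$$

Step 2 detects this weak signal.

**Lemma 3.** *Let $d\ge an/3$. On the event of Lemma 1, except with probability $15e^{-m}$, every $y\in\mathcal F$ satisfies*
$$T(z^*|y)-T(y|z^*)\ge w(y)/18-C_3\,b(y,z^*).$$

These lemmas give the first half of our main result.

**Theorem 1.** *Let Assumption 1 hold, and define*
$$\Delta_*^2=K^{2p/(n-p)}+\sqrt{(K/\beta)\log K}.$$
*There are $c,C,n_0$, depending only on $a$, such that the following hold for $n\ge n_0$.*

- *(i) If $\Delta\ge C\Delta_*$, then for every mixture in $\Theta(\Delta)$, with probability at least $1-Ce^{-c\min(m,d)}$, Algorithm 1 returns $\hat k=k^*$. On the same event, $\hat z$ agrees with $z^*$ up to relabelling on all but $m/10$ observations.*
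- *(ii) If $\Delta\le c\Delta_*$, then every estimator $\tilde k$ satisfies $\sup_{\Theta(\Delta)}\mathbb P(\tilde k\ne k^*)\ge2/5$.*

If $\boldsymbol\Sigma$ is known, the threshold is the second term of $\Delta_*^2$ alone. Necessity is Proposition 1 below. For sufficiency, whiten the data and project them onto a uniformly random subspace of dimension $\min(p,\lfloor n/5\rfloor)$. With probability at least $1-K^2e^{-cn}$, no distance between centres shrinks by more than a factor $3$. Part (i) then applies, with first term at most $\sqrt K$.

The first term is therefore the cost of not knowing $\boldsymbol\Sigma$. For fixed $\beta$, the comparison is as follows.

| Dimension | Critical $\Delta$, known $\boldsymbol\Sigma$ | Critical $\Delta$, unknown $\boldsymbol\Sigma$ |
|---|---|---|
| $an\le p\le n/5$ | $(K\log K)^{1/4}$ | $(K\log K)^{1/4}$ |
| $p=n/3$ | $(K\log K)^{1/4}$ | $K^{1/2}$ |
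| $p=n/2$ | $(K\log K)^{1/4}$ | $K$ |
| $p=9n/10$ | $(K\log K)^{1/4}$ | $K^9$ |

The constants remain bounded as $p/n\to1$. For example, with $K=2$ and $n-p=\sqrt{2n}$, the critical separation is of order $2^{\sqrt{n/2}}$.

### 4.1 Why both terms are necessary

The second term comes from one small cluster next to a large one. This is a standard second moment argument.

**Proposition 1.** *If $\Delta^2\le c\sqrt{(K/\beta)\log K}$, every test of $k^*=1$ against $k^*=2$ errs with probability at least $2/5$ somewhere in $\Theta(\Delta)$, even when $\boldsymbol\Sigma=\mathbf I_p$ is known.*

The first term comes from $K$ centres on a line.

**Proposition 2.** *Let $p\ge n/5$ and $K^{p/d}\ge C$. If $\Delta\le cK^{p/d}$, every test of $k^*=1$ against $k^*=K$ errs with probability at least $2/5$ somewhere in $\Theta(\Delta)$.*

A heuristic count explains the exponent. Equally spaced centres on a line put a vector with $K$ distinct values within relative distance about $1/(K\Delta)$ of $\operatorname{row}\mathbf X$. For pure noise, a given vector is this close with probability about $(K\Delta)^{-d}$. There are $K^n$ labellings, so noise can imitate the mixture when $K^n(K\Delta)^{-d}\gg1$, that is, when $\Delta\ll K^{p/d}$.

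This count concerns only the row space of the data. To rule out all estimators, the proof constructs a prior on $\boldsymbol\Sigma$ that also hides the rest. Theorem 1 shows that no other arrangement of centres is harder than these two by more than a constant factor.

## 5 Conclusion

Under Assumption 1, Theorem 1 answers the question of [1] for a common unknown covariance, with bounds that match up to constants. When $n\ge5p$, counting is limited by the smallest cluster, as it is for known covariance. With fewer observations, the limit for many comparable clusters is set by the ability of noise to imitate a row of them along some direction.

Three questions remain. Our upper bound uses $K\le m$ to control the number of contingency tables, and we do not know whether the formula persists for larger $K$. The range $n-p<\sqrt{nK\log K}$ is not covered. Finally, we make no claim about polynomial time. The statistical query bounds of [12] suggest that efficient methods need many more samples.

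## Appendix A Technical proofs

We use Gaussian concentration for Lipschitz functions and the following standard facts.

- **(F1)** The singular values of an $N\times q$ standard Gaussian matrix, $N\ge q$, lie in $[\sqrt N-\sqrt q-t,\sqrt N+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$ [15].
- **(F2)** Let $\mathbf V$ be a $q\times q$ standard Wishart matrix with $N\ge q$ degrees of freedom, and let $\mathbf O$ have $l$ orthonormal columns. Then $1/\det(\mathbf O^\top\mathbf V^{-1}\mathbf O)$ is distributed as a product of independent variables $\chi^2_{N-q+i}$, $i\in[l]$ [16, Section 3.2].
- **(F3)** For independent standard normals $g_i$ and real weights $\omega_i$, we have $\sum\omega_i(g_i^2-1)\ge-2\|\omega\|\sqrt x-2x\max|\omega_i|$ with probability at least $1-e^{-x}$ [17].

### A.1 Elementary facts about labellings

For a suitable $C_0$ and every $y$,
$$\sum_ze^{-\ell(z|y)}\le3. \tag{2}$$
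To see this, treat the three expressions in $\ell$ separately. The first contributes $1$. At most $e^{nH(z|y)}$ labellings $z$ have a given contingency table with $y$, and there are at most $\binom{n+K^2}{n}\le4^n$ tables. So the second contributes at most $1$.

A table with a given $\delta_0$ is specified by a map $g$ in one of two directions, the cells of the $\delta_0$ exceptions, and the counts in the $K$ cells on the graph of $g$. As $K\le m$, the number of such tables is at most $2K^KK^{2\delta_0}\binom{n+m}{m}\le K^{C(\delta_0+m)}$. With $C_0=C+1$, the third expression contributes at most $1$.

Now let $\delta=\delta(z^*|y)$. Fano's inequality gives
$$nH(z^*|y)\le\delta\log(eKn/\delta)\le C(\delta+m)\log K. \tag{3}$$
For a cluster $G$ of $y$, let $n_{Gj}$ count its members with true label $j$. The quantity $I=\sum_G\bigl(|G|-\sum_jn_{Gj}^2/|G|\bigr)$ lies between $\delta$ and $2\delta$. Expressing within-cluster sums of squares through pairwise distances gives $\operatorname{tr}\boldsymbol\Omega\ge\Delta^2I/2$. Also, $\operatorname{tr}(\mathbf P_{z^*}(\mathbf I-\mathbf P_y))\le I/m$. Hence
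$$\sum_{j\ge1}s_j\ge\frac{\Delta^2\delta}{2n},\qquad \|\mathbf P_{z^*}-\mathbf P_y\|_F^2\le k(y)-k^*+\frac{4\delta}m,\qquad k^*-k(y)\le\frac\delta m. \tag{4}$$
The last bound holds because each true label that $g(y)$ omits causes at least $m$ errors.

### A.2 Proof of Lemma 1

Let the columns of $\mathbf U$ be an orthonormal basis of $\mathcal L\ominus\mathcal S_y$, of dimension $q$, and put $\mathbf Y=\mathbf X\mathbf U$. On this space the quadratic form
$$\mathbf v\mapsto\operatorname{dist}(\mathbf v,\ \mathcal S_y+\operatorname{row}\mathbf X)^2 \tag{5}$$
has matrix $\mathbf I-\mathbf Y^\top(\mathbf W+\mathbf Y\mathbf Y^\top)^{-1}\mathbf Y=(\mathbf I+\mathbf Y^\top\mathbf W^{-1}\mathbf Y)^{-1}$. Its eigenvalues are therefore $1/(1+\lambda_j(z|y))$, $j\le q$.

**Step 1. The truth belongs to $\mathcal F$.** Take $y=z^*$ and fix $z$. The row space of $\mathbf X(\mathbf I-\mathbf P_{z^*})$ is a uniformly random $p$-dimensional subspace of $\mathcal S_{z^*}^\perp$. So the eigenvalues of (5) are distributed as those of $(\mathbf G^\top\mathbf G)^{-1}\mathbf V$. Here $\mathbf G$ is an $(n-k^*)\times q$ standard Gaussian matrix and $\mathbf V=\mathbf G_1^\top\mathbf G_1$, where $\mathbf G_1$ consists of its first $d-k^*$ rows.

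These eigenvalues depend only on the column space of $\mathbf G$, so they are independent of $\mathbf G^\top\mathbf G$. The event $\|\mathbf G\|^2\le9n$ has probability at least $1/2$. Writing $v_1\le v_2\le\cdots$ for the eigenvalues of $\mathbf V$ and $t=\nu/2$, we get, for $l\le q$,
$$\mathbb E\prod_{j\le l}(1+\lambda_j)^t\le2(9n)^{tl}\,\mathbb E\prod_{j\le l}v_j^{-t}.$$

Let $\boldsymbol\Xi$ be an independent $q\times l$ standard Gaussian matrix. Let $\boldsymbol\Xi_l$ hold its coordinates along the $l$ lowest eigenvectors of $\mathbf V$. Then
$$\det(\boldsymbol\Xi_l)^2\prod_{j\le l}v_j^{-1}\le\det(\boldsymbol\Xi^\top\mathbf V^{-1}\boldsymbol\Xi).$$
Take $t$-th moments and use (F2), noting that $d-k^*-q\ge\nu$:
$$(\mathbb E\chi_1^{\nu})^l\ \mathbb E\prod_{j\le l}v_j^{-t}\le(\mathbb E\chi_q^{\nu})^l\,(\mathbb E\chi_{\nu+1}^{-\nu})^l .$$
By Stirling's formula, $\mathbb E\chi_1^\nu\ge(cd)^t$, $\mathbb E\chi_q^\nu\le(Cd)^t$ and $\mathbb E\chi_{\nu+1}^{-\nu}\le(C/d)^t$. Thus $\mathbb E\prod_{j\le l}(d(1+\lambda_j)/n)^t\le C^{tl}$. For $C_1$ large and every $x\ge0$, Markov's inequality gives
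$$\mathbb P\bigl(R(z|z^*)>x/t\bigr)\le e^{-x}\sum_{l\ge1}(C/C_1)^{tl}\le e^{-x-d}.$$
Taking $x=\ell(z|z^*)$ and using (2), we find $\mathbb P(z^*\notin\mathcal F)\le3e^{-d}$.

**Step 2. The signal is close to the row space.** After a rotation, $\mathbf A$ vanishes outside its first $K$ rows. Write $\mathbf X_1=\mathbf A_1+\mathbf E_1$ for these rows, and let $\boldsymbol\Pi$ project onto $\ker\mathbf X$. Then $\boldsymbol\Pi\mathbf A_1^\top=-\boldsymbol\Pi\mathbf E_1^\top$.

Given $\mathbf X_1$, the space $\ker\mathbf X$ is a uniformly random $d$-dimensional subspace of $\ker\mathbf X_1$. The projection of $\operatorname{row}\mathbf E_1$ onto $\ker\mathbf X_1$ has dimension at most $K$. By the Gaussian representation of Step 1 and (F1), the norm of $\boldsymbol\Pi$ on that space is at most $6\sqrt{d/n}$, and $\|\mathbf E\|\le3\sqrt n$, with probability at least $1-Ce^{-cd}$. On this event $\|\boldsymbol\Pi\mathbf A^\top\|^2\le324d$.

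**Step 3. Proof of (1).** Let $s_j>0$, and let $\mathbf u$ lie in the span of the top $j$ eigenvectors of $\boldsymbol\Omega$. The vector $\mathbf v=(\mathbf I-\mathbf P_y)\mathbf A^\top\mathbf u$ lies in $(\mathcal S_y+\mathcal S_{z^*})\ominus\mathcal S_y$, and $\|\mathbf v\|^2\ge ns_j\|\mathbf u\|^2$. By Step 2, the form (5) at $\mathbf v$ is at most $324d\|\mathbf u\|^2$. The Courant–Fischer theorem gives $1+\lambda_j(z^*|y)\ge ns_j/(324d)$. So the left side of (1) is at most $R(z^*|y)$, and (1) holds for every $y\in\mathcal F$. ∎

### A.3 Proof of Lemma 2

Constants in this proof may depend on $\epsilon$. Put
$$\theta=\max\{1/4,\ n/\nu-1\},\qquad \xi=\theta\log K .$$
Since $n/\nu-1-p/d=2Kn/(d\nu)\le4/\log K$, we can make $\log\Delta-\xi$ exceed any given constant by enlarging $C_*$. Write $\alpha=\delta(z^*|y)/n$, $H=H(z^*|y)$ and $h=\ell(z^*|y)/n$. By (1), (3) and the definition of $\ell$,
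$$\Lambda:=\tfrac12\sum_{j\ge1}\log_+(s_j/s_0)\le(1+\theta)h,\qquad h\le\min\{\log K,\ H+2,\ C\alpha\log K\}. \tag{6}$$
Suppose, for a contradiction, that $w(y)<\eta\Delta^2\alpha$, where $\eta\le1/4$.

**Step 1. The fraction $\alpha$ is bounded below.** By (4), the strong eigenvalues have sum $S\ge\Delta^2\alpha/4$. In particular one exists, so $\Lambda\ge1$. As $1+\theta\le5\theta$, (6) gives $1\le\Lambda\le C\alpha\xi$. A product of numbers exceeding $2$ is at least their sum, so
$$\Lambda\ge\tfrac12\log(S/s_0)\ge\log\Delta-\tfrac12\log(C\xi)\ge\xi/2 .$$
Comparing again with $\Lambda\le C\alpha\xi$ gives $\alpha\ge\alpha_0$, for a constant $\alpha_0>0$ that does not depend on $\eta$. Fix $\eta=\min\{\alpha_0/16,1/300\}$. Then $S\ge4\eta\Delta^2$.

**Step 2. One dominant direction.** Suppose $S-s_1\le\eta\Delta^2$, so that $s_1\ge3\eta\Delta^2$. Let $\mathbf r_i$ be the columns of $\mathbf A(\mathbf I-\mathbf P_y)$, and let $\mathbf u$ be the top eigenvector of $\boldsymbol\Omega$. Call $i$ *regular* if $|\mathbf u^\top\mathbf r_i|\le4\sqrt{s_1}$ and the part of $\mathbf r_i$ orthogonal to $\mathbf u$ has norm at most $\Delta/4$. By Markov's inequality, the irregular fraction is at most $1/16+32\eta\le1/5$.

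Two regular indices in the same cluster of $y$ with different true labels have $\mathbf u$-coordinates at least $\Delta/2$ apart. So the regular indices of one cluster carry at most $1+16\sqrt{s_1}/\Delta\le C\sqrt{s_1}/\Delta$ true labels. Conditioning on regularity gives
$$H\le\log2+\tfrac45\min\{\log K,\ \log(C\sqrt{s_1}/\Delta)\}+\tfrac15\log K .$$
By (6),
$$\Lambda\le(\theta-\tfrac14)\log K+\tfrac54(H+2)\le\xi-\log\Delta+\tfrac12\log s_1+C .$$
For large $C_*$ this contradicts $\Lambda\ge\frac12\log(s_1/s_0)$.

**Step 3. Several directions.** Suppose $S-s_1>\eta\Delta^2$. The strong eigenvalues can then be divided into two groups, each with sum at least $\eta\Delta^2$. If $s_1\ge\eta\Delta^2$, take $s_1$ alone as one group. Otherwise add eigenvalues to the first group until its sum reaches $\eta\Delta^2$.

Let $\sigma^2=\Delta^2/(16\log K)$, which exceeds $s_*$ for large $C_*$. Let $i$ be uniform on $[n]$, and let $\mathbf g$ be an independent standard Gaussian vector. From $y_i$ and $\mathbf r_i+\sigma\mathbf g$, the nearest-centre rule recovers $z_i^*$ with error probability at most $Ke^{-\Delta^2/(8\sigma^2)}=1/K$. Fano's inequality and the Gaussian maximum entropy bound give
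$$H\le2+\tfrac12\sum_{j\ge1}\log(1+s_j/\sigma^2).$$
The weak eigenvalues contribute at most $8\eta\log K$ to the right side.

Put $\varphi(s)=\log(s/s_0)-\log(1+s/\sigma^2)$. This function is increasing, satisfies $\varphi(2s)\le\varphi(s)+\log2$, and is at least $\log2$ on $[s_*,\infty)$. It is therefore subadditive on that interval. Applying this to each of the two groups,
$$\Lambda\ge H-2-8\eta\log K+\varphi(\eta\Delta^2)\ge H+2\log\Delta-\tfrac18\log K-\log(C\log K).$$
Since $2\xi\ge\xi+\frac14\log K$, the right side exceeds $H+2+\xi$ for large $C_*$. But (6) gives $\Lambda\le H+2+\xi$. ∎

### A.4 Proof of Lemma 3

Fix $y$, and write $x=x(y,z^*)$ and $\mathbf D=\mathbf P_{z^*}-\mathbf P_y$. Since $\mathcal L\supset\mathcal S_{z^*}$, we have $\mathbf W=\mathbf G\mathbf G^\top$ for a $p\times(n-\dim\mathcal L)$ standard Gaussian matrix $\mathbf G$ that is independent of $\mathbf E\mathbf P_{\mathcal L}$. By (F2),
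$$\tau:=\mathbb E\operatorname{tr}\mathbf W^{-1}=\frac p{d-\dim\mathcal L-1}.$$

**Step 1. Truncating $\mathbf W^{-1}$.** Let $C'=(32/a)^2$. Obtain $\mathbf J$ from $\mathbf W^{-1}$ by capping its eigenvalues at $C'/n$, and let $j_0$ be the number of eigenvalues changed.

The function $\bigl(\sum_i(a\sqrt n/16-\sigma_i(\mathbf G))_+^2\bigr)^{1/2}$ of the singular values is 1-Lipschitz in $\mathbf G$. By (F1), it vanishes with probability at least $1/2$. Hence $j_0\le Cx/n$ with probability at least $1-e^{-x}$, and $\mathbb P(j_0\ge1)\le e^{-cn}$.

By (F2), $\operatorname{tr}\mathbf W^{-1}$ has a bounded second moment, so $|\mathbb E\operatorname{tr}\mathbf J-\tau|\le Ce^{-cn}$. Moreover, $\operatorname{tr}\mathbf J$ is $(C/n)$-Lipschitz in $\mathbf G$. Thus $|\operatorname{tr}\mathbf J-\tau|\le C\sqrt x/n$ with probability at least $1-2e^{-x}$.

**Step 2. Removing the strong directions.** Let $j_1$ be the number of strong eigenvalues, and let $\mathbf Q$ project onto the orthogonal complement of their eigenvectors. Put $\mathbf J'=\mathbf Q\mathbf J\mathbf Q$. Then $\mathbf W^{-1}-\mathbf J'$ has rank at most $j_0+2j_1$. By interlacing, replacing $\mathbf W^{-1}$ with $\mathbf J'$ changes each of $T(z^*|y)$ and $T(y|z^*)$ by at most $C_2(j_0+2j_1)$.

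Choose $C_2=C'(3+\sqrt{s_*})^2$. When $\|\mathbf E\|\le3\sqrt n$, we have $\|\mathbf Q\mathbf X(\mathbf P_{\mathcal L}-\mathbf P_y)\|\le(3+\sqrt{s_*})\sqrt n$. So after the replacement, the cap $C_2$ in $T(z^*|y)$ is inactive. Dropping the cap in $T(y|z^*)$ can only increase that statistic. Therefore
$$T(z^*|y)-T(y|z^*)\ge\operatorname{tr}(\mathbf J'\mathbf X\mathbf D\mathbf X^\top)-\tau\operatorname{tr}\mathbf D-C(j_0+j_1).$$

**Step 3. The quadratic form.** Since $\mathbf A\mathbf D=\mathbf A(\mathbf I-\mathbf P_y)$,
$$\operatorname{tr}(\mathbf J'\mathbf X\mathbf D\mathbf X^\top)=\operatorname{tr}(\mathbf J'\boldsymbol\Omega)+2\operatorname{tr}(\mathbf J'\mathbf A\mathbf D\mathbf E^\top)+\operatorname{tr}(\mathbf J'\mathbf E\mathbf D\mathbf E^\top).$$
When $\|\mathbf E\|\le3\sqrt n$, we have $\mathbf J\succeq\mathbf I/(9n)$, so the first term is at least $w(y)/9$.

Condition on $\mathbf G$. The second term is centred Gaussian with variance at most $4(C'/n)\operatorname{tr}(\mathbf J'\boldsymbol\Omega)$. It is therefore at least $-\frac12\operatorname{tr}(\mathbf J'\boldsymbol\Omega)-Cx/n$, except with probability $e^{-x}$.

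We have $\|\mathbf J'\|\le C'/n$, $\|\mathbf J'\|_F\le C'/\sqrt n$ and $\|\mathbf D\|\le1$. By (F3), the third term is at least $\operatorname{tr}\mathbf J'\operatorname{tr}\mathbf D-Cb(y,z^*)$, except with probability $e^{-x}$. Since $|\operatorname{tr}\mathbf D|\le\min\{K,\sqrt{2K}\|\mathbf D\|_F\}$, Step 1 gives
$$|(\operatorname{tr}\mathbf J'-\tau)\operatorname{tr}\mathbf D|\le Cb(y,z^*)+Cj_1 .$$

Finally, if $y\in\mathcal F$, then (1) gives $j_1\le\ell(z^*|y)/\nu\le Cx/n$. Collecting terms proves the inequality, for a suitable $C_3$. By (2), the exceptional probabilities sum to at most $5\sum_ye^{-x(y,z^*)}\le15e^{-m}$. ∎

### A.5 Proof of Theorem 1

**Part (i).** Work on the events of Lemma 1 and, if $d\ge an/3$, of Lemma 3. Then $z^*\in\mathcal G$. Since $H(\hat z)-H(z^*)=H(\hat z|z^*)-H(z^*|\hat z)$, the minimality of $\hat z$ gives
$$nH(\hat z|z^*)+(\hat k-k^*)\,m\log K\le nH(z^*|\hat z). \tag{7}$$
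Let $\delta=\delta(z^*|\hat z)$. Choose $\epsilon\le1/10$, depending only on $a$, so that $\epsilon\log(eKn/(\epsilon m))<\log K$.

Suppose $\delta\ge\epsilon m$. Lemma 2 applies and gives $w(\hat z)\ge\eta\Delta^2\delta/n$. There are two cases.

- *Case $d<an/3$.* Since $\boldsymbol\Omega$ has rank at most $K$, we have $w(\hat z)\le s_*K$. Hence $\Delta^2\le CKn/m\le CK^{2+1/a}\le CK^{2p/d}$.
- *Case $d\ge an/3$.* By (3), (4) and (7), we have $x(\hat z,z^*)\le C\delta\log K$ and $\|\mathbf P_{z^*}-\mathbf P_{\hat z}\|_F^2\le C\delta/m$. Since $\hat z\in\mathcal G$, Lemma 3 gives $w(\hat z)\le36C_3b(\hat z,z^*)$. Hence
$$\Delta^2\le C\sqrt{(n/m)\log K}+C\log K\le C\sqrt{(K/\beta)\log K}.$$

Both conclusions are impossible when $\Delta/\Delta_*$ is large enough. So $\delta<\epsilon m$. Now (4) gives $\hat k\ge k^*$, while (3) and (7) give $\hat k-k^*<1$. The map $g$ attaining $\delta$ is then a bijection between the labels in use, and it makes fewer than $m/10$ errors.

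**Part (ii).** If $p<n/5$, then $K^{2p/d}\le\sqrt K$. In that case, and whenever $K^{p/d}$ is below the constant in Proposition 2, the second term of $\Delta_*^2$ dominates up to a constant, and Proposition 1 suffices. Otherwise both propositions apply. ∎

### A.6 Proof of Proposition 1

Under the null hypothesis let $\mathbf X=\mathbf E$. Under the alternative let $\mathbf X=\boldsymbol\mu(\mathbf 1_S-\frac mn\mathbf 1)^\top+\mathbf E$. Here $S$ is a uniformly random $m$-subset of $[n]$, and $\boldsymbol\mu$ is uniform on $\{\pm\Delta/\sqrt p\}^p$.

Let primes denote independent copies, and put $V=|S\cap S'|-m^2/n$. The second moment of the likelihood ratio is
$$\mathbb Ee^{V\langle\boldsymbol\mu,\boldsymbol\mu'\rangle}\le\mathbb Ee^{\Delta^4V^2/(2p)}.$$
The moment generating function of $|S\cap S'|$ is at most that of a binomial$(m,m/n)$ variable [18]. A centred Bernoulli$(\pi)$ variable with $\pi\le1/4$ is sub-Gaussian with variance proxy $C/\log(1/\pi)$ [19]. So the second moment is at most
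$$\Bigl(1-\frac{C\Delta^4m}{p\log(n/m)}\Bigr)^{-1/2}\le1.02$$
for small $c$. The total variation distance is then below $1/10$, and Le Cam's inequality finishes the proof. ∎

### A.7 Proof of Proposition 2

All constants in this proof are absolute. They are chosen in the order $B$, $(v_0,t_0)$, $\eta$, $(\epsilon_0,K_0)$, $c_1$, and last the lower bound on $K^{p/d}$.

**Step 1. The priors.** Choose $B$ so that a standard normal variable, conditioned on $[-B,B]$ and rescaled to unit variance, has $\chi^2$-divergence at most $0.001$ from $\mathcal N(0,1)$. Let $b_1,\dots,b_K$ be its quantiles at levels $(j-\frac12)/K$, rescaled to have mean square one. They are symmetric, bounded by $C$, and at least $c/K$ apart. Put
$$\Delta_0=c_1K^{(p-2)/(d+2)},\qquad \sigma=1/(K\Delta_0).$$
By Assumption 1, $\Delta_0\ge c_1K^{p/d}/e$. Because $K^{p/d}$ is large, we may assume that $\Delta_0\ge2^{p/(2d)}$, and that $K\ge K_0$ whenever $d>\epsilon_0n$. The first of these bounds gives $n\Delta_0^{-2/3}\le Cd$.

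Set $(p_1,n_1)=(d,2d)$ if $d\le\epsilon_0n$, and $(p_1,n_1)=(p,n)$ otherwise. In both cases $n_1-p_1=d$, $p_1\ge n_1/5$ and $n_1\le d/\epsilon_0$.

Let $\mathbf f\in\mathbb R^n$ be standard Gaussian under the null hypothesis. Under the alternative, let
$$f_i=\sqrt{1-\sigma^2}\,b_{z_i^*}+\sigma g_i,$$
with independent uniform labels $z_i^*$ and standard normals $g_i$. Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^{p_1}$. Let $\mathbf G$, $\mathbf X_2$ and $\boldsymbol\Gamma$ be independent standard Gaussian matrices of sizes $p_1\times n$, $(p-p_1)\times n$ and $p_1\times(p-p_1)$. For $M>0$, define
$$\mathbf X_1=\mathbf u\mathbf f^\top+(\mathbf I-\mathbf u\mathbf u^\top)\mathbf G,\qquad \mathbf X=\begin{pmatrix}\mathbf X_1+M\boldsymbol\Gamma\mathbf X_2\\ \mathbf X_2\end{pmatrix}.$$

Adding $M\boldsymbol\Gamma\mathbf X_2$ is an invertible linear map of the observations, so it preserves Mahalanobis distances. Given $(\mathbf u,z^*,\boldsymbol\Gamma)$, the data have one component under the null hypothesis. Under the alternative they have separation at least $c\Delta_0$. All $K$ labels appear at least $m$ times, except with probability $Ke^{-n/(8K)}=o(1)$.

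Let $\boldsymbol\Pi$ project onto $\ker\mathbf X_2$, a uniformly random subspace of dimension $n_1$. Given $\mathbf X_2$, the matrix $\boldsymbol\Gamma\mathbf X_2$ is a nondegenerate Gaussian on the matrices whose rows lie in $\operatorname{row}\mathbf X_2$. So replacing $\mathbf X_1$ with $\mathbf X_1\boldsymbol\Pi$ changes the law of $\mathbf X$ by a total variation distance that vanishes as $M\to\infty$. It therefore suffices to show that the two laws of $(\mathbf X_1\boldsymbol\Pi,\mathbf X_2)$ are within $1/10$ of each other.

**Step 2. The second moment.** Restrict the alternative to the event
$$\mathcal T=\bigl\{\,\bigl|\|\mathbf f\|^2/n-1\bigr|\le n^{-1/4},\ \ \|\boldsymbol\Pi\mathbf f\|^2\le2n_1\bigr\},$$
which has probability $1-o(1)$. Let $L$ be the density of the restricted law with respect to the null law. Then $\mathbb E_0L\to1$, and it suffices to prove $\mathbb E_0L^2\le1.02$.

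Let $(\mathbf f',\mathbf u')$ be an independent copy of $(\mathbf f,\mathbf u)$ under the alternative, with corresponding event $\mathcal T'$. Put $\rho=\langle\mathbf u,\mathbf u'\rangle$. Given $\mathbf u$ and $\mathbf X_2$, the two hypotheses differ only in the law of $\boldsymbol\Pi\mathbf X_1^\top\mathbf u$. Under the null hypothesis, this vector and $\boldsymbol\Pi\mathbf X_1^\top\mathbf u'$ are standard Gaussian on $\ker\mathbf X_2$ with correlation $\rho$. Hence $\mathbb E_0L^2=\mathbb E[1_{\mathcal T}1_{\mathcal T'}\mathcal M]$, where $\mathcal M$ is the Mehler kernel
$$\mathcal M=(1-\rho^2)^{-n_1/2}\exp\Bigl(\frac{\rho\|\boldsymbol\Pi(\mathbf f+\mathbf f')\|^2}{4(1+\rho)}-\frac{\rho\|\boldsymbol\Pi(\mathbf f-\mathbf f')\|^2}{4(1-\rho)}\Bigr).$$

The density of $\rho$ is proportional to $(1-\rho^2)^{(p_1-3)/2}$. Its even moments are at most those of $\mathcal N(0,1/p_1)$.

We also use a Gaussian comparison. If $\mathbf N$ is an $n_1\times n$ standard Gaussian matrix, then $\mathbb E[\mathbf N^\top\mathbf N/n\mid\operatorname{row}\mathbf N]$ is the projection onto $\operatorname{row}\mathbf N$. By Jensen's inequality, for every symmetric $\mathbf B$,
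$$\mathbb Ee^{\operatorname{tr}(\mathbf B\boldsymbol\Pi)}\le\mathbb Ee^{\operatorname{tr}(\mathbf B\mathbf N^\top\mathbf N)/n}. \tag{8}$$

**Step 3. The range $|\rho|>1-\eta$.** By symmetry, take $\rho>1-\eta\ge1/2$. Put $\zeta=\|\mathbf f-\mathbf f'\|/\sqrt n$. On $\mathcal T\cap\mathcal T'$, the first term in the exponent of $\mathcal M$ is at most $n_1$. Applying (8) to the second term bounds the average over $\boldsymbol\Pi$ by $e^{n_1}(1-\rho+\zeta^2/4)^{-n_1/2}$. After integration over $\rho$, this range contributes at most
$$C^{n_1}\,\mathbb E\int_0^\eta s^{(p_1-3)/2}(s+\zeta^2)^{-n_1/2}\,ds\ \le\ C^{n_1}\Bigl(\eta^{(p_1-1)/2}t_0^{-n_1}+\mathbb E\bigl[\zeta^{-(d+1)}1_{\zeta\le t_0}\bigr]\Bigr). \tag{9}$$
The contribution of the first term tends to zero once $\eta$ is small in terms of $t_0$. A dyadic decomposition bounds the remaining expectation by $2^{d+2}\sup_{t\le t_0}\Phi(t)$, where
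$$\Phi(t)=t^{-(d+2)}\,\mathbb P(\zeta\le t).$$

Integrating out the Gaussian part of $f_1-f_1'$ and using the spacing of the $b_j$ gives, for $\lambda>0$,
$$\psi(\lambda):=\mathbb Ee^{-\lambda(f_1-f_1')^2}\le\frac1{K\sqrt{1+4\lambda\sigma^2}}+\frac C{\sqrt\lambda}.$$
Also $\mathbb P(\zeta\le t)\le(e^{\lambda t^2}\psi(\lambda))^n$. Write $t=v/K$. The choice $\lambda=t^{-2}$ gives the first two bounds below, and $\lambda=K^2v^{-4/3}$ gives the third:
$$\mathbb P(\zeta\le t)\le\min\Bigl\{(C\Delta_0t)^n,\ \ \bigl(C(t+1/K)\bigr)^n,\ \ K^{-n}e^{Cnv^{2/3}}\Bigr\}.$$
With this $C$, let $v_1=1/(C\Delta_0)$, and choose $v_0$ so that $e^{Cv_0^{2/3}}\le2^{1/20}$. There are three ranges of $v$.

- For $v\le v_1$, the first bound gives $\Phi(t)\le K^{-(p-2)}v_1^{-(d+2)}=(Cc_1)^{d+2}$.
- For $v_1\le v\le v_0$, the third gives $\Phi(t)\le K^{-(p-2)}v^{-(d+2)}e^{Cnv^{2/3}}$. The logarithm of this bound is convex in $\log v$, so its maximum is at an endpoint. At $v_1$ it is at most $(Cc_1)^{d+2}$, because $n\Delta_0^{-2/3}\le Cd$. At $v_0$ it is at most $C^dK^{-n/10}$.
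- For $v\ge v_0$ and $t\le t_0$, the second gives $\Phi(t)\le C^nt_0^{p-2}$.

The second part of (9) is therefore at most
$$C^{n_1}\bigl(c_1^{d+2}+K^{-n/10}\bigr)+C^nt_0^{p-2}.$$
The last term tends to zero for small $t_0$, since $p\ge n/5$. The middle term tends to zero because either $n_1\le2\epsilon_0n$ or $K\ge K_0$. The first tends to zero for small $c_1$, since $n_1\le d/\epsilon_0$. So (9) is $o(1)$.

**Step 4. The range $|\rho|\le1-\eta$ when $n_1=n$.** Here $\boldsymbol\Pi=\mathbf I$ and $K\ge K_0$. Drop the indicators. By Mehler's formula, the average of $\mathcal M$ over $\mathbf f$ and $\mathbf f'$ is $\Psi((1-\sigma^2)\rho)^n$, where
$$\Psi(t)=\sum_{l\ge0}t^l\Bigl(\frac1K\sum_jh_l(b_j)\Bigr)^2$$
and the $h_l$ are the orthonormal Hermite polynomials. Odd terms vanish by symmetry.

The value $\Psi(1-\eta)$ is the average of a continuous kernel over the bounded pairs $(b_j,b_{j'})$. As $K\to\infty$, it converges to the corresponding value for the truncated normal law, which is at most $1+0.001(1-\eta)^2$. The coefficients of $\Psi$ are nonnegative, so for $K_0$ large, $\Psi(t)\le1+0.002t^2$ on $|t|\le1-\eta$. This range contributes at most
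$$\mathbb Ee^{0.002n\rho^2}\le(1-0.004\,n/p)^{-1/2}<1.011 .$$

**Step 5. The range $|\rho|\le1-\eta$ when $n_1=2d$.** Put $r=\langle\mathbf f,\mathbf f'\rangle/n$, $\omega=\|\mathbf f\|^2/n-1$ and $\omega'=\|\mathbf f'\|^2/n-1$. Keep only the restrictions $|\omega|,|\omega'|\le n^{-1/4}$. Then $|r|\le2$ and $1-\rho r\ge\eta/2$. By (8) and a two-dimensional Gaussian integral, the average of $\mathcal M$ over $\boldsymbol\Pi$ is at most
$$\bigl((1-\rho r)^2-\rho^2\omega\omega'\bigr)^{-d}\le\exp\bigl(2d\rho r+C_\eta dr^2+C_\eta d\rho^2n^{-1/2}\bigr).$$
As $p_1=d$, the Cauchy–Schwarz inequality bounds the average over $\rho$ by $(1+o(1))e^{C_\eta dr^2}$. Bernstein's inequality gives $\mathbb P(|r|>t)\le2e^{-cnt^2}$ for $t\le2$. Since $d\le\epsilon_0n$, this range contributes at most $1.01$ when $\epsilon_0$ is small in terms of $\eta$.

In both cases $\mathbb E_0L^2\le1.02$ for large $n$. Le Cam's inequality completes the proof. ∎
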